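\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\stmt}[1]{\medskip\noindent{\bf #1}:}
\newcommand{\pf}{\medskip\noindent{\bf Proof}:\ }
\newcommand{\done}{\hfill$\Box$\medskip}

\title{Entropy and the Order of Convolution \\ on Unimodular Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a noncommutative group, the entropy of a convolution can depend on the order of the factors. This paper determines when it does, and by how much, on unimodular Lie groups, including finite and countable groups. Three results are proved. First, a density $\rho$ of finite entropy satisfies $S(\rho*\mu)=S(\mu*\rho)$ for every probability measure $\mu$ if and only if it is a class function twisted by an automorphism of a quotient by a compact normal subgroup. An inequality in one fixed direction for all $\mu$ already forces equality. Second, for a bounded, compactly supported $\rho$, the largest entropy difference as the other factor ranges over a region is found to within an additive constant. On the Euclidean motion group $SE(n)$, $n\geq 2$, with translations of length at most $r$, it is $(n-1)\log r+O(1)$. Third, the difference is bounded over all pairs of bounded, compactly supported densities if and only if the commutator subgroup is finite.
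\end{abstract}

\section{Introduction}

An error can corrupt the pose $X$ of a rigid body in two ways. If the error $Z$ occurs in the space-fixed frame, the result is $ZX$. If it occurs in the body-fixed frame, the result is $XZ$. When $Z$ has density $\rho$ and is independent of $X$, which has law $\mu$, these outputs have densities $\rho*\mu$ and $\mu*\rho$. The difference of their entropies is the difference between the amounts of information that they carry about $X$. It is natural to ask whether one frame can be better for every input, which noise densities make the choice irrelevant, and how much the choice can cost.

The closest earlier work is that of Chirikjian \cite{chir}, who extended many inequalities of information theory to unimodular Lie groups. Theorems 3.7--3.9 of that paper give sufficient conditions for different convolutions to have equal entropy. In particular, $S(\rho*f)=S(f*\rho)$ when one factor is a class function or both are symmetric. Necessary conditions, and the size of the difference, are not considered there. Other work on entropy on groups concerns convergence to the uniform distribution \cite{johnson,harremoes}, upper bounds for the entropy of products \cite{mmt}, and entropy power inequalities \cite{gksw}. The questions above do not appear to have been studied.

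Related phenomena are known in additive combinatorics. Lapidoth and Pete \cite{lp} showed that $H(X-Y)-H(X+Y)$ is unbounded for independent, identically distributed integer-valued variables, and Abbe, Li and Madiman \cite{alm} showed that it takes every real value. As explained below, this is an instance of reversing a convolution in the infinite dihedral group. For sets, double cosets give the standard example of asymmetry between left and right products \cite{tao}. The groups in which $AA^{-1}$ and $A^{-1}A$ have equal size for every finite $A$ are classified in \cite{hklm}; see also \cite{duv}.

Each of the three main theorems here identifies an entropy property with a group-theoretic one. Theorem 3.1 classifies the finite-entropy densities for which order never matters. It also shows that neither of the channels $X\mapsto ZX$ and $X\mapsto XZ$ can be strictly more capable than the other, in the sense of K\"orner and Marton \cite{km}. On $SO(3)$ the solutions are just the translates of class functions, but on $SU(3)$ there are others. Theorem 4.1 shows that for bounded, compactly supported noise the largest effect of order is, up to a constant, the logarithm of the volume of a set $KgK$. Theorem 5.1 shows that the effect is uniformly bounded exactly on groups with finite commutator subgroup. Thus unboundedness, known from the examples above in particular groups, occurs in every group that lacks this obstruction.

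Section 2 gives two examples and fixes notation. Sections 3, 4 and 5 prove the three theorems in turn and are independent of one another. Section 6 states what is left open.

\section{A Brief Review of Entropy and Convolution on Groups}

\subsection{Two Examples}

Let $A$ be a finite subgroup of a discrete group, and let $X$ and $Y$ be independent and uniform on $A$ and $Ag$, respectively. Then $XY$ is uniform on $Ag$, whereas $YX$ is uniform on $AgA$. Hence
\begin{equation}
H(YX)-H(XY)=\log\,[A:A\cap gAg^{-1}]. \label{coset}
\end{equation}

Next, let $X,Y$ be independent elements of the translation subgroup $\IZ$ of the infinite dihedral group, and let $g$ be a reflection. The products $(Xg)Y$ and $Y(Xg)$ have entropies $H(X-Y)$ and $H(X+Y)$.

\subsection{Definitions and Elementary Properties}

Throughout, $G$ is a unimodular Lie group with at most countably many components. The general proofs use only that $G$ is unimodular, locally compact and second countable. The Haar measure of a set $E$ is $|E|$, and its cardinality is $\#E$. The commutator subgroup, without closure, is $G'$.

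A probability density function (pdf) $f$ has entropy $S(f)=-\int_G f\log f\,dg$. It has {\it finite entropy} if $f\log f$ is integrable. The notation $S(X)$ is also used when $X$ has density $f$. Discrete entropy is $H$, mutual information is $I$, and logarithms are natural. The set of bounded pdfs with compact support is $\PP$.

For a pdf $\rho$ and a finite real measure $\mu$,
$$(\mu*\rho)(z)=\int_G\rho(x^{-1}z)\,d\mu(x),\qquad (\rho*\mu)(z)=\int_G\rho(zx^{-1})\,d\mu(x).$$
Suppose that $\rho$ has finite entropy and $\mu$ is a probability measure. By Jensen's inequality, both convolutions have well-defined entropies in $(-\infty,\infty]$. When these are finite, put
$$\Delta(\rho,\mu)=S(\rho*\mu)-S(\mu*\rho).$$
Entropy is unchanged by left translation, right translation and inversion. Two further standard facts will be used: translation is continuous in $L^1(G)$, and matrix coefficients of the regular representations on $L^2(G)$ vanish at infinity.

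\stmt{Lemma 2.1} If $\rho\in\PP$ and $\mu$ is a finitely supported probability measure, then there are $f_j\in\PP$ with $\Delta(\rho,f_j)\to\Delta(\rho,\mu)$.

\pf Let $f_j=u_j*\mu$, where the $u_j$ are uniform on compact neighborhoods shrinking to the identity $e$. Then $\rho*f_j\to\rho*\mu$ and $f_j*\rho\to\mu*\rho$ in $L^1$. All these densities have a common bound and lie in a common compact set, so their entropies converge. \done

\section{Densities for Which Order Never Changes Entropy}

Call a pdf $\rho$ a {\it twisted class function} if there are a compact normal subgroup $N$ and a topological automorphism $\theta$ of $G/N$ such that $\rho$ is the pullback of a pdf $\bar\rho$ on $G/N$ satisfying
\begin{equation}
\bar\rho(ay)=\bar\rho(y\,\theta(a))\quad\mbox{for every $a$ and almost every $y$ in $G/N$.} \label{twist}
\end{equation}
Here $G/N$ carries the image of the Haar measure of $G$. Ordinary class functions correspond to $\theta={\rm id}$.

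\stmt{Theorem 3.1} For a pdf $\rho$ of finite entropy, the following are equivalent.
\begin{enumerate}
\item[(a)] $S(\rho*\mu)\leq S(\mu*\rho)$ for every finitely supported probability measure $\mu$.
\item[(b)] $S(\rho*\mu)\geq S(\mu*\rho)$ for every finitely supported probability measure $\mu$.
\item[(c)] $S(\rho*\mu)=S(\mu*\rho)$ for every probability measure $\mu$.
\item[(d)] The left translates of $\rho$ and its right translates form the same subset of $L^1(G)$.
\item[(e)] $\rho$ is a twisted class function.
\end{enumerate}
If $\rho\in\PP$, then $\mu$ in (a) and (b) may instead range over $\PP$.

\medskip
The proof occupies the next three subsections.

\subsection{An Inequality for All Inputs Forces Equality}

The idea is that the two entropies have the same average over a suitable family of inputs. This is a form of the mass-transport principle for unimodular groups \cite{blps}. On a noncompact group, one must first find invariant sets of finite volume over which to average.

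\stmt{Lemma 3.2} If (a) or (b) holds, then $\Delta(\rho,\mu)=0$ for every finitely supported probability measure $\mu$. Moreover, $G$ has a compact conjugation-invariant neighborhood of $e$.

\pf Replacing $\rho(g)$ by $\rho(g^{-1})$ interchanges (a) and (b), so assume (a). For $a_1,\dots,a_k\geq0$ let
$$\psi(a_1,\dots,a_k)=\sum_i a_i\log\frac{a_1+\dots+a_k}{a_i},$$
where terms with $a_i=0$ are zero. This function is continuous and homogeneous of degree one. It satisfies $0\leq\psi\leq(\log k)\sum_i a_i$, and it vanishes exactly when at most one $a_i$ is nonzero.

Fix a probability vector $t$ with positive entries. For $x=(x_1,\dots,x_k)\in G^k$ put
$$\Psi(x)=\psi\big(t_1\rho(x_1),\dots,t_k\rho(x_k)\big),$$
$$L(x)=\int_G\Psi(xz)\,dz,\qquad R(x)=\int_G\Psi(zx)\,dz,$$
where $z$ multiplies every coordinate. Both $L$ and $R$ take values in $[0,\log k]$. They are continuous, by continuity of translation in $L^1$ and the generalized dominated convergence theorem. Also $L(xh)=L(x)$ and $R(hx)=R(x)$ for $h\in G$. For $\mu=\sum_i t_i\delta_{x_i^{-1}}$,
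$$S(\mu*\rho)=S(\rho)+H(t)-L(x),\qquad S(\rho*\mu)=S(\rho)+H(t)-R(x).$$
Thus (a) says that $R\geq L$, and the goal is to prove $R=L$.

\medskip\noindent{\it Step 1: two points.}
Take $k=2$ and $t=(1/2,1/2)$, and write $\ell(g)=L(e,g)$ and $r(g)=R(e,g)$. For all $g,h\in G$,
\begin{equation}
\ell(g)=L(h,gh)\leq R(h,gh)=r(h^{-1}gh). \label{conj}
\end{equation}
Since $\log(1+s)\leq\sqrt s$, we have $\psi(a,b)\leq2\sqrt{ab}$. Therefore
$$r(g)\leq\int_G\sqrt{\rho(z)\rho(zg)}\,dz,$$
which tends to zero at infinity.

Let $\mathcal V$ be the family of open, relatively compact, conjugation-invariant subsets of $G$, and let $B$ be its union. For $\epsilon>0$, the union of the conjugates of $\{\ell>\epsilon\}$ lies in $\{r>\epsilon\}$ by (\ref{conj}). It therefore belongs to $\mathcal V$, and so $\ell$ vanishes outside $B$. Since $\ell(e)=\log2$, some member of $\mathcal V$ contains $e$. Its closure is a compact invariant neighborhood.

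The family $\mathcal V$ is closed under finite unions, products and inverses, so $B$ is an open normal subgroup. For $g\notin B$, the equality $\ell(g)=0$ gives $\int_G\rho(gz)\rho(z)\,dz=0$. This integral is the density at $g$ of $Z_1Z_2^{-1}$, where $Z_1,Z_2$ are independent with density $\rho$. Hence $Z_1Z_2^{-1}\in B$ almost surely, and $\rho$ is concentrated on a single coset of $B$.

\medskip\noindent{\it Step 2: any number of points.}
If $x_i$ and $x_j$ lie in different cosets of $B$, then
$$\rho(x_iz)\rho(x_jz)=\rho(zx_i)\rho(zx_j)=0$$
for almost every $z$. Consequently $L(x)$ and $R(x)$ split into sums with one term for each coset that contains some $x_i$. By homogeneity, it suffices to treat the case in which all $x_i$ lie in one coset and $k\geq2$.

Choose $V\in\mathcal V$ containing every $x_1^{-1}x_i$, and define
$$w(y)=\prod_{i=2}^k1_V(y_1^{-1}y_i),\qquad y\in G^k.$$
Conjugation invariance of $V$ gives $w(zy)=w(y)=w(yz)$. Now fix $y_1=x_1$. By unimodularity, both of the maps
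$$(z,y_2,\dots,y_k)\mapsto yz\quad\mbox{and}\quad(z,y_2,\dots,y_k)\mapsto zy$$
preserve Haar measure on $G^k$. Tonelli's theorem gives
$$\int_{(x_1V)^{k-1}}L(y)\,dy_2\cdots dy_k=\int_{G^k}w\Psi=\int_{(x_1V)^{k-1}}R(y)\,dy_2\cdots dy_k.$$
These integrals are at most $|V|^{k-1}\log k$. The continuous nonnegative function $R-L$ thus has integral zero over an open set containing $(x_2,\dots,x_k)$. Hence $R(x)=L(x)$. \done

\subsection{Equal Entropies Force Equal Posteriors}

The next argument follows Blackwell's description of an experiment by the law of its posterior distribution \cite{blackwell}. Its passage from $L^1$ norms to laws is familiar from equimeasurability theorems \cite{rudin}.

\stmt{Lemma 3.3} If $\Delta(\rho,\mu)=0$ for every finitely supported probability measure $\mu$, then (d) holds.

\pf Let $X$ have law $\mu$, and let $Z$ be independent with density $\rho$. For a bounded measurable real function $h$, set
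$$U_h=\EE[h(X)\mid XZ],\qquad U'_h=\EE[h(X)\mid ZX].$$
We first show that $U_h$ and $U'_h$ have the same law.

Suppose that $\mu$ is finitely supported. After subtracting a constant, assume $\EE h(X)=0$. Write $m=\mu*\rho$ and $U_h=u(XZ)$. For small $|s|$, the measure $\mu_s=(1+sh)\mu$ is a probability measure and $\mu_s*\rho=m(1+su)$. Thus
$$S(\mu_s*\rho)=-\int_G m(1+su)\log m\,dz-\sum_{n\geq2}\frac{(-s)^n}{n(n-1)}\,\EE U_h^n.$$
The integral is finite and affine in $s$. There is a corresponding expansion of $S(\rho*\mu_s)$ in terms of $U'_h$. Comparing coefficients shows that the moments of order at least two agree. The means also agree, and the variables are bounded, so their laws agree.

In particular $\EE|U_h|=\EE|U'_h|$ for every $h$, centered or not. With $\sigma=h\mu$, this says
\begin{equation}
\|\sigma*\rho\|_1=\|\rho*\sigma\|_1 . \label{iso}
\end{equation}
So (\ref{iso}) holds for all finitely supported real measures. It extends to every finite real measure: restrict to a large compact set, divide that set into small pieces, move the mass of each piece to a point, and use continuity of translation in $L^1$.

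For arbitrary $\mu$, apply (\ref{iso}) to $(h-c)\mu$. This gives $\EE|U_h-c|=\EE|U'_h-c|$ for all real $c$, which again implies equality of laws. Now let $(h_j)$ be a dense sequence in $C_0(G)$. By linearity in $h$ and the Cram\'er--Wold theorem, the sequences $(U_{h_j})$ and $(U'_{h_j})$ have the same law.

Take $\mu$ to have a bounded, strictly positive density $p$. The conditional densities of $X$ given $XZ=z$ and given $ZX=z'$ are, respectively,
\begin{equation}
\frac{p(x)\rho(x^{-1}z)}{(p*\rho)(z)}\qquad\mbox{and}\qquad\frac{p(x)\rho(z'x^{-1})}{(\rho*p)(z')}. \label{post}
\end{equation}
The denominators are positive, and both expressions depend continuously on the observation as elements of $L^1$. Integrating them against the $h_j$ defines continuous maps $P,P':G\to\IR^{\mathbb N}$ such that $P(XZ)$ and $P'(ZX)$ have the same law. The set $P(G)$ is $\sigma$-compact, hence Borel, so $P'(ZX)\in P(G)$ almost surely.

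The density of $ZX$ is positive everywhere. Therefore, for almost every $z'$, there is a $z$ for which the two densities in (\ref{post}) coincide. This means that $\rho(z'y)=c\rho(yz)$ for almost every $y$, and integration gives $c=1$. Define
\begin{equation}
\Gamma_\rho=\{(a,b)\in G\times G:\ \rho(ay)=\rho(yb)\mbox{ for almost every }y\}. \label{gamma}
\end{equation}
This is a closed subgroup of $G\times G$. Its first projection is a subgroup of $G$ whose complement is null, so it is all of $G$. By symmetry, the second projection is also onto. This is (d). \done

\subsection{Recovering the Automorphism}

\noindent{\bf Proof of Theorem 3.1}: Clearly (c) implies (a) and (b). By Lemmas 3.2 and 3.3, each of these implies (d).

Assume (d), so that both projections of $\Gamma_\rho$ are onto. Then
$$N=\{a:(a,e)\in\Gamma_\rho\}\quad\mbox{and}\quad\tilde N=\{b:(e,b)\in\Gamma_\rho\}$$
are closed normal subgroups of $G$. They are compact because the matrix coefficients of $\sqrt\rho$ vanish at infinity. The normalized Haar measure $m_N$ of $N$ is conjugation invariant, so $\rho=m_N*\rho=\rho*m_N$. Hence $N\subseteq\tilde N$, and likewise $\tilde N\subseteq N$.

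It follows that $\rho$ descends to $G/N$, and that $\Gamma_\rho/(N\times N)$ is the graph of an automorphism $\theta$ of $G/N$. The graph is closed, so $\theta$ and its inverse are continuous by the open mapping theorem for $\sigma$-compact locally compact groups. This proves (e).

Assume (e). Both convolutions descend to $G/N$ with unchanged entropy, so take $N=\{e\}$. By (\ref{twist}) and Fubini's theorem, for almost every $x$,
$$\rho(zx^{-1})=\rho(x^{-1}\theta(z))\quad\mbox{for almost every }z.$$
An automorphism multiplies Haar measure by a constant, and integration in $z$ shows that this constant is one. By continuity in $L^1$, the identity holds for every $x$. Integrating against $\mu$ gives
\begin{equation}
\rho*\mu=(\mu*\rho)\circ\theta , \label{relabel}
\end{equation}
which proves (c). The last assertion of the theorem follows from Lemma 2.1. \done

\subsection{Special Cases: Motion Groups, $SO(3)$ and $SU(3)$}

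Consider $SE(n)$ for $n\geq2$, the Heisenberg group $H(1)$, and $SL(2,\IR)$. In each of these groups, every neighborhood of $e$ contains an element with unbounded conjugacy class. By Lemma 3.2, $\Delta(\rho,\cdot)$ takes both signs for {\it every} pdf $\rho$ of finite entropy.

The group $SO(3)$ is simple, and all its automorphisms are inner. If $\theta(a)=c^{-1}ac$, then (\ref{twist}) says that $y\mapsto\rho(yc)$ is a class function. So on $SO(3)$ the densities in Theorem 3.1 are exactly the finite-entropy translates of class functions.

On $SU(3)$ with normalized Haar measure, let
$$\rho(g)=\tfrac14\big(3+{\rm tr}(g\bar g)\big),$$
where the bar denotes entrywise complex conjugation. The trace is real and has absolute value at most $3$. Its mean is $1$ by Schur orthogonality, so $\rho$ is a pdf. Cyclicity of the trace gives $\rho(ay)=\rho(y\bar a)$, and hence (c) holds.

This density is not a translate of a class function. If it were, there would be a $c$ with $\bar a^{-1}c^{-1}ac\in\tilde N$ for all $a$. Since $\rho$ is not constant, $\tilde N$ is a proper closed normal subgroup of $SU(3)$, and so it is finite. Connectedness would give $\bar a=c^{-1}ac$ for all $a$, which fails whenever ${\rm tr}\,a$ is not real.

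Finally, Theorem 3.1 is false for the quadratic entropy $-\log\int f^2$. Let $U$ be the real five-dimensional irreducible representation of $SO(3)$, and let $O$ be an orthogonal matrix outside $\pm U(SO(3))$. For small $\epsilon>0$, every Fourier matrix of the pdf $\rho(g)=1+\epsilon\,{\rm tr}(OU(g))$ is a multiple of a unitary matrix. Plancherel's formula gives $\|\rho*f\|_2=\|f*\rho\|_2$ for all $f\in\PP$. Yet $\rho$ is not a translate of a class function.

\section{The Largest Entropy Difference for a Fixed Density}

\stmt{Theorem 4.1} Let $\rho\in\PP$, and let $K=K^{-1}$ be a compact neighborhood of $e$ containing its support. There is a constant $C$, depending only on $G$, $\rho$ and $K$, with the following property. For every nonempty $\Omega\subseteq G$ and each choice of sign,
\begin{equation}
v(\Omega)-C\ \leq\ \sup_f\,\pm\Delta(\rho,f)\ \leq\ v(\Omega)+C,\qquad v(\Omega)=\sup_{g\in\Omega}\log|KgK|, \label{size}
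\end{equation}
where $f$ ranges over the pdfs in $\PP$ supported in $K\Omega K$.

\pf Any compact set $K_1$ lies in both $TK$ and $KT$ for some finite set $T$. Therefore
\begin{equation}
|K_1gK_1|\leq(\#T)^2\,|KgK|\quad\mbox{for all }g. \label{cover}
\end{equation}

For the upper bound, let $X,Z,Z'$ be independent with densities $f,\rho,\rho$. The chain rule gives
$$I(X;ZX)\leq I(X;XZ')+I(X;ZX\mid XZ'),$$
that is,
$$\Delta(\rho,f)\leq S(ZX\mid XZ')-S(\rho).$$
Given $XZ'=w$, the element $ZX$ lies in $KwK$. This set is contained in $K^3gK^3$ for some $g\in\Omega$. By (\ref{cover}), the conditional entropy is at most $v(\Omega)$ plus a constant. Interchanging $ZX$ and $XZ'$ gives the same bound for $-\Delta(\rho,f)$.

For the lower bound, fix $g\in\Omega$ and put $D_g=K^2\cap gK^2g^{-1}$. Then
\begin{equation}
(1_K*\delta_g*1_K)(z)=|K\cap zKg^{-1}|\leq|D_g|. \label{peak}
\end{equation}
Indeed, if $y_0$ belongs to $K\cap zKg^{-1}$, then left multiplication by $y_0^{-1}$ maps this set into $D_g$.

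On the other hand, if $z=k_1gk_2$ with $k_1,k_2\in K$, then $K^3\cap zK^3g^{-1}$ contains $k_1D_g$. Hence $1_{K^3}*\delta_g*1_{K^3}\geq|D_g|$ on $KgK$. Integration gives $|D_g|\,|KgK|\leq|K^3|^2$. By (\ref{peak}), the pdf $q=\rho*\delta_g*\rho$ is bounded by $\|\rho\|_\infty^2|D_g|$, and so
$$S(q)\geq\log|KgK|-2\log\big(\|\rho\|_\infty|K^3|\big).$$
Both $\delta_g*\rho$ and $\rho*\delta_g$ are supported in $K\Omega K$, and
$$\Delta(\rho,\delta_g*\rho)=S(q)-S(\rho*\rho)=-\Delta(\rho,\rho*\delta_g).$$
Taking the supremum over $g$ finishes the proof. \done

Groups with a compact conjugation-invariant neighborhood of $e$ are known as [IN] groups \cite{gm}. The proof of the following consequence uses the standard construction of an invariant vector as a point of minimal norm.

\stmt{Theorem 4.2} Let $\rho\in\PP$. If $G$ is an [IN] group, then $\Delta(\rho,\cdot)$ is bounded on $\PP$. Otherwise it is unbounded both above and below.

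\pf By Theorem 4.1, it suffices to show that $\sup_g|KgK|<\infty$ exactly for [IN] groups. If $W$ is a compact invariant neighborhood, then $|WgW|=|W^2|$ for all $g$. The covering argument in (\ref{cover}) then bounds $|KgK|$.

Conversely, suppose that $|KgK|\leq M$ for all $g$. Integrating (\ref{peak}) over $KgK$ gives
$$\langle1_{K^2},1_{gK^2g^{-1}}\rangle=|D_g|\geq|K|^2/M.$$
The closed convex hull in $L^2(G)$ of the conjugates of $1_{K^2}$ therefore excludes zero. Its unique element $\xi$ of minimal norm is conjugation invariant. The function $a\mapsto\int_G\xi(az)\xi(z)\,dz$ is continuous, conjugation invariant and positive at $e$, and it vanishes at infinity. The set on which it is at least half its value at $e$ is the required neighborhood. \done

\subsection{Special Cases: $SE(n)$, $H(1)$ and $SL(2,\IR)$}

For $SE(n)$ with $n\geq2$, let $K$ consist of all motions whose translation part lies in a fixed ball centered at the origin. If $g$ has translation part ${\bf t}$, then $KgK$ consists of all motions with translation part in a shell of fixed thickness about the sphere of radius $\|{\bf t}\|$. Thus $|KgK|\asymp(1+\|{\bf t}\|)^{n-1}$.

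In $H(1)$, let $\alpha$ and $\gamma$ be the superdiagonal entries of $g$. Conjugation by $g$ shears the central coordinate with coefficients $\alpha$ and $-\gamma$, which gives $|KgK|\asymp1+|\alpha|+|\gamma|$.

In $SL(2,\IR)$, let $K$ be a ball for the operator norm. Then $KgK$ is the preimage of a hyperbolic annulus of fixed thickness and radius $2\log\|g\|$, so $|KgK|\asymp\|g\|^2$.

For fixed $\rho\in\PP$ and $r\to\infty$, Theorem 4.1 yields the following values.
\begin{center}
\begin{tabular}{lll}
Group & Region supporting $f\in\PP$ & $\sup_f\pm\Delta(\rho,f)$\\ \hline
$SE(n)$ & $\|{\bf t}\|\leq r$ & $(n-1)\log r+O(1)$\\
$H(1)$ & $|\alpha|+|\gamma|\leq r$ & $\log r+O(1)$\\
$SL(2,\IR)$ & $\|g\|\leq r$ & $2\log r+O(1)$
\end{tabular}
\end{center}

\section{Groups on Which the Entropy Difference Is Bounded}

Now let both factors vary. Define
$$\Delta(G)=\sup_{f_1,f_2\in\PP}|S(f_1*f_2)-S(f_2*f_1)|,$$
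and let $b(G)$ be the supremum of the cardinalities of the conjugacy classes of $G$.

\stmt{Theorem 5.1} The quantity $\Delta(G)$ is finite if and only if $G'$ is finite. More precisely:
\begin{enumerate}
\item[(a)] $\Delta(G)\leq\log b(G)\leq\log\#G'$.
\item[(b)] There is a function $M:[0,\infty)\to\mathbb N$, independent of $G$, such that $\Delta(G)\leq t$ implies $\#G'\leq M(t)$.
\item[(c)] If $G$ is noncommutative, then $\Delta(G)\geq\kappa$, where
$$\kappa=\frac{72\log2-17\log17}{25}>0.069.$$
\end{enumerate}

In particular, $\Delta(G)=\infty$ for every connected noncommutative $G$, even a compact one such as $SO(3)$. Equality holds in (a) for the Heisenberg group over $\IZ/p\IZ$. To see this, apply (\ref{coset}) to a nonnormal subgroup of order $p$.

Two theorems of B.~H.~Neumann \cite{neumann} are needed. Both hold for arbitrary groups.
\begin{enumerate}
\item[(N1)] If the conjugacy classes have bounded finite size, then the commutator subgroup is finite.
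\item[(N2)] If a group is the union of $k$ cosets of subgroups, then one of these subgroups has index at most $k$.
\end{enumerate}

\subsection{Reduction to Discrete Random Variables}

For an abstract group $\Gamma$, let $\Delta_0(\Gamma)$ be the supremum of $|H(YX)-H(XY)|$ over independent $\Gamma$-valued variables that take finitely many values.

\stmt{Lemma 5.2} $\Delta_0(G)\leq\Delta(G)$.

\pf Take such $X$ and $Y$. Let $U$ be independent of them and uniform on a compact neighborhood of $e$. If the neighborhood is small enough, then $UXY$ determines $XY$, and $YUX$ determines $YX$. Hence
$$S(UXY)=H(XY)+S(U),$$
$$S(YUX)\geq H(YX)+S(YUX\mid X,Y)=H(YX)+S(U).$$
The density of $UX$ lies in $\PP$. By Lemma 2.1, the law of $Y$ can be replaced by a pdf in $\PP$ with arbitrarily small change in $S(YUX)-S(UXY)$. Thus $H(YX)-H(XY)\leq\Delta(G)$, and the roles of $X$ and $Y$ are symmetric. \done

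\subsection{Sums and Differences in Abelian Subgroups}

Let $\xi,\eta$ be independent Bernoulli variables with mean $1/5$. The laws of $\xi-\eta$ and $\xi+\eta$ have weights $(4,17,4)/25$ and $(16,8,1)/25$. Therefore
\begin{equation}
H(\xi-\eta)-H(\xi+\eta)=\kappa. \label{bern}
\end{equation}
Amplifying such a difference by taking independent copies is the method used on $\IZ$ in \cite{alm}. The next lemma does this in any abelian subgroup that is far from commuting with some element. Write $C_A(g)$ for the centralizer of $g$ in $A$.

\stmt{Lemma 5.3} Let $A$ be an abelian subgroup of $\Gamma$, let $g\in\Gamma$, and let $n\geq1$. If $[A:C_A(g)]\geq81^n$, then $\Delta_0(\Gamma)\geq n\kappa$.

\pf Since $A$ is abelian, $A\times A$ acts on $\Gamma$ by $(x,y)\cdot z=xzy$. Let $Q$ be the quotient of $A\times A$ by the stabilizer of $g$, written additively. Let $\lambda,\tau:A\to Q$ be induced by the two coordinate inclusions. Then $xgy=x'gy'$ exactly when
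$$\lambda(x)+\tau(y)=\lambda(x')+\tau(y').$$
Both $\lambda$ and $\tau$ are injective, and $\ker(\lambda-\tau)=C_A(g)$.

There are two cases. If $\#(\lambda+\tau)(A)\geq9^n$, set
$$A_0=A,\qquad\mathcal H=\{\lambda,\tau,\lambda-\tau,\lambda+\tau\}.$$
Otherwise, set
$$A_0=\ker(\lambda+\tau),\qquad\mathcal H=\{\lambda,\tau,\lambda-\tau\}.$$
In both cases $[A:A_0]<9^n$, so $\#(\lambda-\tau)(A_0)\geq9^n$. It follows that every homomorphism in $\mathcal H$, restricted to $A_0$, has a kernel of index at least $9^n$.

Choose $a_1,\dots,a_n\in A_0$ successively so that no $h\in\mathcal H$ maps $a_j$ into the set
$$E_j=\Big\{\sum_{i<j}\big(u_i\lambda(a_i)+v_i\tau(a_i)\big):\ u_i,v_i\in\{-1,0,1\}\Big\}.$$
Each step excludes at most $4\cdot9^{n-1}<9^n$ cosets of these kernels, so the choice is possible by (N2).

We claim that, for $u,v\in\{-1,0,1\}^n$,
\begin{equation}
\sum_{i=1}^n\big(u_i\lambda(a_i)+v_i\tau(a_i)\big)=0\quad\Longrightarrow\quad u=v. \label{indep}
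\end{equation}
Discard the terms with $u_i=v_i=0$. In the second case, discard all terms with $u_i=v_i$, since they vanish. If any term remains, the last one has the form $\pm h(a_j)$ with $h\in\mathcal H$, and it lies in $-E_j=E_j$. This contradicts the choice of $a_j$ and proves (\ref{indep}).

Take independent Bernoulli variables $\xi_i,\eta_i$ with mean $1/5$, and set $X=\prod_i a_i^{\xi_i}$ and $Y=\prod_i a_i^{\eta_i}$. By (\ref{indep}), $XgY$ determines every $\xi_i-\eta_i$. On the other hand, $YXg$ is a function of the sums $\xi_i+\eta_i$. Now (\ref{bern}) gives $H((Xg)Y)-H(Y(Xg))\geq n\kappa$. \done

\subsection{Hiding the Length of a Random Walk}

A different construction is needed when the abelian subgroups are too small. Let $F$ be the normal subgroup of $\Gamma$ consisting of the elements with finite conjugacy class. The idea is to encode a message in the length of a random walk. A second, longer walk hides the message in one order of multiplication but not in the other.

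\stmt{Lemma 5.4} If $[\Gamma:F]=\infty$, then $\Delta_0(\Gamma)=\infty$.

\pf Choose a countable subgroup with infinite image $Q$ in $\Gamma/F$. Let $\nu$ be a symmetric probability measure with full support on this subgroup, and let $\bar\nu$ be its image on $Q$. Convolution by $\bar\nu$ is a self-adjoint contraction of $\ell^2(Q)$. By strict convexity, an eigenvector with eigenvalue $\pm1$ would be constant, which is impossible on an infinite set. The spectral theorem gives $\bar\nu^{*k}\to0$ pointwise.

Given $n$, we can therefore choose $1\leq k_1<\dots<k_n$ and disjoint finite sets $E_1,\dots,E_n\subset Q$ with $\bar\nu^{*k_i}(E_i)>1/2$. Replace $\nu$ by a finitely supported measure that is close enough in total variation to preserve these inequalities.

Let $J$ be uniform on $\{k_1,\dots,k_n\}$, and let $X$ have conditional law $\nu^{*J}$. Independently, let $J'$ be uniform on $\{1,\dots,k_n\}$, and let $Y$ have conditional law $\nu^{*J'}$. Given $(J,J')$, the law of $XY$ depends only on $J+J'$. Hence, for every $g\in\Gamma$,
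\begin{equation}
I(J;XYg)\leq I(J;J+J')=H(J+J')-H(J')\leq\log2. \label{hide}
\end{equation}

Now consider possible values $x,x'$ of $X$ and $y,y'$ of $Y$ with $xx'^{-1}\notin F$. The equation $ygx=y'gx'$ is equivalent to
$$g\,xx'^{-1}g^{-1}=y^{-1}y'.$$
Its solutions $g$ form at most one coset of the centralizer of $xx'^{-1}$, which has infinite index. By (N2), some $g$ satisfies none of these finitely many equations. For this $g$, the product $YgX$ determines the coset $XF$. The sets $E_i$ then allow $J$ to be guessed from $YgX$ with probability greater than $1/2$. Fano's inequality gives
\begin{equation}
I(J;YgX)\geq\tfrac12\log n-\log2. \label{reveal}
\end{equation}

The variables $X$ and $Yg$ are independent, both unconditionally and given $J$. Thus
\begin{eqnarray*}
I(J;YgX)-I(J;XYg)&=&\big[H(YgX)-H(XYg)\big]\\
&&{}-\big[H(YgX\mid J)-H(XYg\mid J)\big]\ \leq\ 2\Delta_0(\Gamma).
\end{eqnarray*}
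By (\ref{hide}) and (\ref{reveal}), $\Delta_0(\Gamma)\geq\frac14\log n-\log2$. Since $n$ is arbitrary, the lemma follows. \done

\subsection{Finiteness of the Commutator Subgroup}

\stmt{Lemma 5.5} If $\Delta_0(\Gamma)<\infty$, then $\Gamma'$ is finite.

\pf We first show that $F'$ is finite. Suppose it is not. Then every subgroup $C$ of finite index in $F$ has infinitely many commutators. Indeed, if $C$ had only $s$ commutators, each element of $C$ would have at most $s[F:C]$ conjugates in $F$. Every element of $F$ is the product of an element of a fixed finite transversal and an element of $C$. The classes of $F$ would therefore have bounded size, contrary to (N1).

The centralizer in $F$ of a finite subset of $F$ has finite index. We can thus choose pairs $a_i,b_i\in F$ successively, each commuting with all the earlier elements, so that the commutators $c_i=a_ib_ia_i^{-1}b_i^{-1}$ are distinct. The group $A=\langle a_1,\dots,a_m\rangle$ is abelian, and $g=b_1\cdots b_m$ satisfies $a_iga_i^{-1}=c_ig$ for $i\leq m$. Hence $[A:C_A(g)]\geq m$. For large $m$ this contradicts Lemma 5.3.

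So $F'$ is a finite normal subgroup of $\Gamma$. Lift two independent variables from $\Gamma/F'$ to $\Gamma$ by spreading them uniformly over cosets. This adds $\log\#F'$ to the entropy of each product, and so $\Delta_0(\Gamma/F')\leq\Delta_0(\Gamma)$.

The subgroup $A=F/F'$ of $\Gamma/F'$ is abelian, and it has finite index by Lemma 5.4. By Lemma 5.3, $[A:C_A(g)]$ is bounded uniformly over $g\in\Gamma/F'$. The conjugacy classes of $\Gamma/F'$ therefore have bounded size, and so do those of $\Gamma$. Now apply (N1). \done

\noindent{\bf Proof of Theorem 5.1}: For (a), every conjugacy class lies in a coset of $G'$, so $b(G)\leq\#G'$. We may assume $b(G)<\infty$, in which case $G'$ is finite by (N1). Let $X,Y$ be independent with densities in $\PP$, and write $YX=XYC$, where $C\in G'$. Since $YX$ is conjugate to $XY$, the variable $C$ has at most $b(G)$ possible values given $XY$. Measure joint entropy with respect to the product of Haar measure and counting measure on $G\times G'$. The map $(z,c)\mapsto(zc,c)$ preserves this measure, so
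$$S(YX)\leq S(YX,C)=S(XY,C)\leq S(XY)+\log b(G).$$

If (b) fails for some $t$, then Lemma 5.2 gives groups $\Gamma_j$ with $\Delta_0(\Gamma_j)\leq t$ and $\#\Gamma_j'\to\infty$. Let $\Gamma$ be a nonprincipal ultraproduct of these groups. For variables that take finitely many values, $H(XY)$ and $H(YX)$ depend only on the probabilities and on which of finitely many products coincide. By \L o\'s's theorem, any such pattern in $\Gamma$ occurs in almost all $\Gamma_j$, in the sense of the ultrafilter. Hence $\Delta_0(\Gamma)\leq t$.

By Lemma 5.5, $\Gamma'$ has some finite order $s$. The statement that a subgroup with $s$ elements contains all commutators is first-order, so it holds in almost all $\Gamma_j$. This is a contradiction.

For (c), choose $a,g$ with $ag\neq ga$, and take $\xi,\eta$ as in (\ref{bern}). Among the elements $g$, $ag$, $ga$ and $aga$, only the first and last can coincide. Hence $a^\xi ga^\eta$ determines $\xi-\eta$, whereas $a^\eta a^\xi g$ is a function of $\xi+\eta$. Lemma 5.2 gives $\Delta(G)\geq\kappa$. \done

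\section{Conclusions}

Three classifications describe how entropy depends on the order of convolution. Among finite-entropy densities, the order is always irrelevant precisely for twisted class functions, and in that case (\ref{relabel}) shows that the two outputs differ only by an automorphism of $G/N$. For a fixed bounded, compactly supported density, the effect of order is bounded precisely on [IN] groups. Over all pairs of such densities, it is bounded precisely when the commutator subgroup is finite. For spatial rigid-body motions with fixed noise of this kind, the choice of frame can change the information about a pose by $2\log r+O(1)$ in a workspace of radius $r$, and either frame can be the better one.

Two quantitative questions are not settled here. The proof of Theorem 5.1(b) gives no explicit function $M$. Also, on a compact connected noncommutative group such as $SO(3)$, the sharp rate at which the entropy difference can grow as both densities become concentrated remains to be determined.

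\end{document}
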